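# Identifying Large Curved Camera Shake from One Image of a Nondegenerate Piecewise Smooth Scene

Claude

*Autonomous unpublished manuscript*

**Abstract.** Methods for removing large camera shake assume that the kernel lies on a thin curve and that the image is smooth away from its edges, with neither support known. We give explicit conditions under which these two priors determine the solution, in a continuous and spatially invariant model. The true motion is smooth and may have any length. It never stops, is curved almost everywhere, is not closed, and has nonparallel initial and final velocities. The scene may contain corners and junctions, and its edges need not be separated. We prove that the blurred image determines the symmetric part of a rank-one matrix built from the singularities of the kernel and the scene. Under stated nondegeneracy conditions, it follows that the kernel and the scene are unique up to translation. For example, if such a path is non-repeating and has constant speed, every nonzero image with a finite Haar expansion is determined among piecewise constant scenes. Given a bound on the blur size, a cropped frame determines the kernel if it contains corners and curved edges in general position, far enough from its border. For analytic true pairs, full-frame kernel recovery is Hölder stable under a priori bounds.

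## I. Introduction

A camera that moves during the exposure records approximately $y=x*k$. Here $x$ is the sharp image, and the kernel $k$ measures the time spent at each position. Blind deblurring asks for both factors, which is impossible without priors. Two are natural for camera shake: $k$ is carried by a curve, and $x$ has few edges. Tofighi, Li and Monga [1] encode them as row and column sparsity of a lifted rank-one matrix, and estimate both supports in order to handle large motion.

This raises a more basic question: do the two priors determine the answer? When the motion is long compared with the spacing of the edges, many smears overlap, and no part of the image need show the kernel in isolation.

**Related Works:** Recovery guarantees for lifting assume a known random subspace [2] or random dictionaries [3]. Those for short-and-sparse deconvolution assume a random spike train [4]. Sharp identifiability bounds are known for generic bases [5], [6], but sparsity in a fixed basis can leave large ambiguities [7]. Factorization of the transform [8] needs the entire convolution and irreducible factors.

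A second group of works uses the geometry of edges. Cho *et al.* [9] read projections of the kernel from isolated straight edges, and Vasu and Rajagopalan [10] relate edge profiles to camera motion. Caglioti and Giusti [11] observe that the smear of an object displays its initial contour, its final contour and their envelope. Sarkar and Baichoo [12] recover junction geometry stably without identifying the blur.

The closest theorems are those of Bianchi. He shows that the convolution of two indicator functions determines both sets, up to the trivial ambiguities, for convex polygons outside a list of exceptions [13] and for smooth positively curved planar convex bodies [14]. As in that work, we first obtain an unordered pair in each direction and then resolve the order. Convexity leaves one extreme face per direction. Here many singularities of several kinds can overlap and cancel, and their amplitudes are unknown functions.

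**Motivation and Contributions:** We know of no earlier uniqueness theorem for an unknown camera path of unrestricted size and an unknown scene with shading, corners and unseparated edges. We prove one without any random model. The main observation is that a motion-blurred image contains two channels. The ends of the exposure create one family of singularities, and the bends of the path create another. Their orders and phases separate them even where they coincide (Theorem 1). Eliminating the scene gives a cross relation of the kind used in multichannel identification [15], although only one image is observed. This yields uniqueness (Theorem 2), uniqueness from a cropped frame (Theorem 3), and Hölder stability (Theorem 4). We do not claim an efficient algorithm.

## II. Proposed Method

### A. Formulation of Blind Deblurring as Symmetric Lifting

A *motion* is a $C^\infty$ map $\gamma:[0,1]\to\mathbb R^2$ with $\gamma'\ne0$. It may cross or retrace itself. We write
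$$k=\int_0^1\delta_{\gamma(t)}\,dt,\qquad v=\gamma'(0),\qquad w=\gamma'(1),\qquad d=\gamma(1)-\gamma(0).$$

A *scene* is a finite sum $x=\sum_jf_j1_{\Omega_j}$ with real $f_j\in C_c^\infty(\mathbb R^2)$. Each $\Omega_j$ is bounded by a counterclockwise Jordan curve made of finitely many $C^\infty$ arcs with nonvanishing velocity. The regions may touch and overlap. The scene is *piecewise constant* if each $f_j$ is constant on $\Omega_j$. Throughout, $(\gamma,x)$ is the true pair, $y=x*k$, and a tilde marks a competing pair.

On any of these curves, $\tau$ is the unit tangent, $\nu=\tau^\perp$ is its rotation by $+90^\circ$, and $\kappa$ is the signed curvature. A direction $\theta=(\cos\varphi,\sin\varphi)$ is *regular* if it is not normal to any curve of either pair at an endpoint or at a zero of $\kappa$. By Sard's theorem, the regular directions form an open set of full measure. All measures below are evaluated at regular directions.

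For regular $\theta$, a curve $\zeta$ has finitely many *tangencies*, meaning parameters $t$ with $\theta\cdot\zeta'(t)=0$. Each has a position $p=\zeta(t)$ and a signed *radius* $r=|\zeta'|^2/(\theta\cdot\zeta'')$. These depend smoothly on $\varphi$, and implicit differentiation gives
$$dp/d\varphi=-r\,\theta^\perp.\tag{1}$$

We describe the motion by two atomic measures on $\mathbb R^2\times\mathbb R$:
$$a=\frac{\delta_{(\gamma(0),0)}}{\theta\cdot v}-\frac{\delta_{(\gamma(1),0)}}{\theta\cdot w},\qquad P=\sum_{\text{tangencies of }\gamma}\frac{\sqrt{2\pi|r|}}{|\gamma'(t)|}\,\delta_{(p,r)}.$$
Two more describe the scene:
$$b=\sum_pb_p(\theta)\,\delta_{(p,0)},\qquad Q=\sum_j\ \sum_{\text{tangencies of }\partial\Omega_j}\sqrt{2\pi|r|}\,(\theta\cdot\nu)f_j(p)\,\delta_{(p,r)}.$$
Here
$$b_p(\theta)=\sum_jf_j(p)\frac{\det(\tau_j^+,\tau_j^-)}{(\theta\cdot\tau_j^+)(\theta\cdot\tau_j^-)},\tag{2}$$
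where the sum is over the boundaries with a vertex at $p$, and $\tau_j^-,\tau_j^+$ are the incoming and outgoing tangents. A *corner* is a point with $b_p\not\equiv0$.

Products of these measures always mean convolutions. Put $\mathbf h=(a,P)^T$ and $\mathbf m=(b,Q)^T$, and let $H^2$ denote the Sobolev space.

**Theorem 1.** *Consider any two pairs. If $W\subset\mathbb R^2$ is open and $y-\tilde y\in H^2_{\rm loc}(W)$, then for every regular direction*
$$\mathbf h\mathbf m^T+\mathbf m\mathbf h^T=\tilde{\mathbf h}\tilde{\mathbf m}^T+\tilde{\mathbf m}\tilde{\mathbf h}^T\quad\text{on }W\times\mathbb R.$$

The proof is in Section V. A symmetric product fixes its factors only up to scale and order, and both could vary with $\theta$. We remove these ambiguities next.

### B. Identification of the Kernel with Both Supports Unknown

A motion is *admissible* if $\kappa\ne0$ almost everywhere, $d\ne0$, and $v,w$ are linearly independent. Some cases below use three further notions.

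- A motion *repeats* if two disjoint time intervals have images that are translates of each other, the zero shift included.
- Its speed is *locked* if $R(\gamma'(t))=1$ on some time interval, for a rational function $R$ that is homogeneous of degree $-1$.
- The corners of a scene are *paired* if there is a direction such that every line in that direction through a corner contains a second corner.

**Theorem 2.** *Let $\gamma$ be admissible, and let $(\tilde\gamma,\tilde x)$ be any pair with $y-\tilde y\in H^2(\mathbb R^2)$. Assume one of the following.*

*(a) $x$ has no corner, and $Q\ne0$ for a dense set of directions.*

*(b) $x$ has three non-collinear corners, and for a dense set of directions some atom of $Q$ has a radius shared by no other atom of $Q$.*

*(c) $x$ has a corner, its corners are not paired, and $\gamma$ does not repeat.*

*(d) $x$ has a corner, $\tilde x$ is piecewise constant, $\gamma$ does not repeat, and its speed is not locked.*

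*Then $\tilde k$ is a translate of $k$. If $y=\tilde y$, then $\tilde x$ is the opposite translate of $x$.*

The competing motion may be closed, repeating or partly straight, and neither motion has a size limit.

A photograph usually shows only a window $W$ of the blurred scene. Suppose both motions lie in the closed disc of radius $D$ about the origin. Call a point *central* if the closed disc of radius $5D$ about it lies in $W$. Call a member of a finite family *free* if it is not a convex combination, with rational weights, of the other members.

**Theorem 3.** *In this setting let $\gamma$ be admissible. Suppose that three central corners are free among the corners of $x$. Suppose also that, for a dense set of directions, some atom of $Q$ has a central position and a radius that is free among the radii of the atoms of $Q$. If $y-\tilde y\in H^2_{\rm loc}(W)$, then $\tilde k$ is a translate of $k$.*

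Theorems 2 and 3 are proved in Section VI.

### C. Stability under Noise

Let $\mathcal C_N$ be the class of pairs with the following a priori bounds.

- There are at most $N$ boundary arcs, and almost every direction has at most $N$ tangencies in total.
- The motion and the arcs are parametrized on $[0,1]$ with speed at least $1/N$. They and the $f_j$ have $C^{20}$ norms at most $N$.
- The motion satisfies $|d|\ge1/N$ and $|\{t:|\kappa(t)|\le u\}|\le Nu^{1/N}$ for all $u>0$.

This class is infinite-dimensional and imposes no separation of edges. A pair is *analytic* if its motion and arcs are real-analytic on $[0,1]$ and each $f_j$ is real-analytic near $\partial\Omega_j$. Let $W_1$ be the Wasserstein distance.

**Theorem 4.** *Let $(\gamma,x)$ be analytic, with $\gamma$ admissible, and assume one of (a)–(d). For every $N$ there are $C,\sigma>0$ such that*
$$\min_pW_1(\tilde k,\delta_p*k)\le C\,\|y-\tilde y\|_{L^1}^{\sigma}$$
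*for all $(\tilde\gamma,\tilde x)\in\mathcal C_N$, with $\tilde x$ piecewise constant in case (d).*

The proof is in Section VII. The constants depend on the true pair and on $N$, and are not explicit.

**Remark:** Averaging over pixels of side $\epsilon$ changes $y$ by $O(\epsilon)$ in $L^1$, so Theorem 4 covers pixelation as well as noise. If $\|y-\tilde y\|_{L^1}\le\epsilon\le1$, the bounded variation of $\tilde x$ also gives $\|k*(x-\delta_p*\tilde x)\|_{L^1}=O(\epsilon+\epsilon^\sigma)$ for the optimal $p$. What remains is thus a non-blind problem with polynomially amplified noise.

## III. Examples

*Haar images.* Constant speed along an admissible path is never locked. Indeed, if $R=1$ on an arc of a circle about the origin, then $R=1$ on the whole circle, whereas $R$ is odd. A finite Haar expansion has $b_p=(\partial_1\partial_2x)(\{p\})/(\theta_1\theta_2)$, so it has a corner unless it vanishes. Hence (d) covers every nonzero Haar image under every admissible non-repeating motion of constant speed.

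*General position.* Add a central disc and a central triangle, each of nonzero constant contrast, to any scene. Then the hypotheses on the scene in Theorem 3 hold for almost every choice of the radius and the vertices. To see this, fix a countable dense set of directions, which leaves countably many rational relations to avoid.

*Repetition.* Let $\gamma(t)=(t,\sin4\pi t)$ and $\tilde\gamma(t)=\gamma(t/2)$. Then $k=\tilde k*\frac12(\delta_0+\delta_{(1/2,0)})$, so every scene has a second explanation. Thus the independence of $v$ and $w$ cannot be dropped. Uniform linear motion has the same ambiguity.

*Exchange.* Let $\gamma(t)=(t,t^2)$ and $\tilde\gamma(t)=(t,0)$, and let $k_0$ be uniform on a vertical unit segment. The square $x=\tilde k*k_0$ and the curved strip $\tilde x=k*k_0$ are both indicator functions, and $x*k=\tilde x*\tilde k$. Here $\gamma$ is admissible and does not repeat, but its speed is locked and the corners are paired. So those conditions cannot be dropped from (c) and (d). This example parallels the parallelograms of Bianchi and Gardner in [13].

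*Thick kernels.* Let $g\in C_c^\infty$ be a probability density, and put $k_1=k*(\frac23\delta_0+\frac13g)$. A Neumann series solves $k_1*x_1=y$ with $x_1=\frac32x+$ a smooth function. After a distant cutoff, $x_1$ is a scene that explains $y$ on any given bounded window. So Theorem 3 fails for every scene if competing kernels need not lie on curves.

## IV. Conclusion

Under the stated conditions, a curve prior on the kernel and an edge prior on the image determine the blur, however large it is and with neither support known. Explicit stability exponents, efficient algorithms and spatially varying shake remain open.

## V. Lifting Using Stationary Phase

*Proof of Theorem 1:* Put $s=i\lambda$ with $\lambda\ge1$. We first recall the expansion given by stationary phase [16] and integration by parts. Let $g,\psi$ be real and smooth on a compact interval, with all critical points of $\psi$ interior and nondegenerate. Then
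$$\int ge^{-s\psi}dt\sim\sum_{t_0}e^{-s\psi(t_0)}\,\omega\sum_{l\ge0}c_ls^{-l},\tag{3}$$
where $t_0$ runs over the ends and the critical points.

- At an end, $\omega=s^{-1}$ and $c_0=\pm g/\psi'$, with the plus sign at the left end.
- At a critical point, $c_0=g\sqrt{2\pi/|\psi''|}$. Also $\omega=s^{-1/2}$ if $\psi''>0$, and $\omega=is^{-1/2}$ if $\psi''<0$.

Every $c_l$ is a *real* linear combination of derivatives of $g$ at $t_0$. The remainders are uniform when $g$ depends smoothly on a parameter in a compact set.

Fix a real $\phi\in C_c^\infty(W)$ and let $g_j(t,p)=\phi(\gamma(t)+p)f_j(p)$. Repeated use of the divergence theorem gives
$$s\,\widehat{\phi y}(\lambda\theta)=\sum_j\sum_{l=0}^2s^{-l}\int_0^1\!\oint_{\partial\Omega_j}(\theta\cdot\nu)\,(\theta\cdot\nabla_p)^lg_j\;e^{-s\theta\cdot(\gamma(t)+p)}\,|dp|\,dt+O(\lambda^{-3}).$$

Apply (3) in both variables. Let $\alpha$ be an end or tangency of the motion, and let $\beta$ be a vertex or tangency of a boundary. Give the pair $(\alpha,\beta)$ the location $(p,r)=(p_\alpha+p_\beta,\ r_\alpha+r_\beta)$, where ends and vertices have radius $0$. Up to $O(\lambda^{-3})$, this pair contributes
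$$e^{-s\theta\cdot p}\,\omega_\alpha\omega_\beta\,\big(\phi(p)c_\alpha c_\beta+c_{\alpha\beta}s^{-1}\big).$$
Here $c_\alpha,c_\beta$ are the weights in $a,P,b,Q$, and $c_{\alpha\beta}$ is real. In particular, (2) comes from the endpoint terms $f_j\,(\theta\cdot\nu^+/\theta\cdot\tau^+-\theta\cdot\nu^-/\theta\cdot\tau^-)$.

Let $P_\pm,Q_\pm$ be the restrictions to $\pm r>0$. Collecting powers of $s$, we get
$$s\,\widehat{\phi y}(\lambda\theta)=\int e^{-s\theta\cdot p}\big(s^{-1}dM_1+s^{-3/2}dM_2+s^{-2}dM_3\big)+O(\lambda^{-5/2}),\tag{4}$$
where
$$\begin{aligned}M_1&=\phi\cdot(P_++iP_-)(Q_++iQ_-),\\ M_2&=\phi\cdot\big[a(Q_++iQ_-)+b(P_++iP_-)\big],\\ M_3&=\phi\cdot ab+M_3'.\end{aligned}$$

The measure $M_3'$ collects the terms $c_{\alpha\beta}$ from pairs of tangencies. If the two radii have the same sign, the term lies at $r\ne0$. If they have opposite signs, its weight is purely imaginary. Therefore
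$$\begin{aligned}\phi\cdot PQ&=\operatorname{sgn}(r)\operatorname{Re}M_1+\operatorname{Im}M_1,\\ \phi\cdot(aQ+bP)&=\operatorname{Re}M_2+\operatorname{Im}M_2,\\ \phi\cdot ab&=(\operatorname{Re}M_3)|_{r=0}.\end{aligned}\tag{5}$$

It remains to show that $M_l=\tilde M_l$. Since $\phi(y-\tilde y)\in H^2$, for almost every $\theta$ the difference of the two left sides of (4) is square integrable against $\lambda^3d\lambda$. A nonzero exponential sum has a positive limiting mean square over $[\Lambda,2\Lambda]$. A nonzero leading term of order $\lambda^{-1}$, $\lambda^{-3/2}$ or $\lambda^{-2}$ would thus contradict integrability. So $M_l$ and $\tilde M_l$ have the same image under the *height* $h=\theta\cdot p$.

On an interval of regular directions, each pair $(\alpha,\beta)$ has a smooth height function. By (1),
$$h=\theta\cdot p,\qquad h'=\theta^\perp\cdot p,\qquad h+h''=-r.\tag{6}$$
If two pairs have equal heights but different locations at some direction, the difference of their heights therefore has an isolated zero there. This happens at only countably many directions. Hence $M_l=\tilde M_l$ for almost every $\theta$. The left sides of (5) are weakly continuous in $\theta$, and $\phi$ is arbitrary, so the theorem follows. ∎

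## VI. Identifiability Analysis

Fix a total order on locations that is compatible with addition, by default the lexicographic one. The top atom of a product of nonzero measures lies at the sum of their top atoms, and the weights multiply. In particular, there are no zero divisors. Orders that begin with a given linear functional or its negative show that widths of supports add under multiplication. A *slice* of a measure is its restriction to one value of $r$. Multiplication by $a$ or $b$ acts slice by slice.

Let $\Theta$ be the open set of regular directions with $P\ne0$, and put
$$\Delta=a\tilde P-\tilde aP.$$
We first need two propositions.

**Proposition 1.** *If $\gamma$ is admissible and $\Delta=0$ on a dense subset of $\Theta$, then $\tilde k$ is a translate of $k$.*

*Proof.* By continuity, $\Delta=0$ on all of $\Theta$. Translating a motion preserves this. Reversing time changes none of $k,a,P$.

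*Step 1: the ends agree.* Divide the weights of $P$ by $\sqrt{2\pi|r|}$ and forget $r$. This gives a planar measure $\rho$ with $a\tilde\rho=\tilde a\rho$. Since $\gamma$ splits into finitely many injective pieces, the atoms of $\rho$ have weights in a fixed interval $[c_1,c_2]$ with $c_1>0$.

Let $q=\theta\cdot v/\theta\cdot w$. Up to a shift and a scalar, $a=\delta_0-q\delta_d$, and likewise for $\tilde a$. The motion is not straight near $t=0$. So $\Theta$ contains an interval on which $|q|<1$ and $c_2|q|/(1-|q|)<c_1$. For $\theta$ in this interval, and a finite atomic measure $\mu$, define
$$H_\mu(p)=\sum_{j\in\mathbb Z}q^{-j}\mu(\{p+jd\}).$$
This operation commutes with shifts and annihilates every multiple of $a$. Hence $H=H_\rho$ satisfies
$$H(p+d)=qH(p),\qquad H(p+\tilde d)=\tilde qH(p).\tag{7}$$
Moreover, $H(p)>0$ if $p$ is an atom of $\rho$ and no $p+jd$ with $j>0$ is an atom.

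Suppose $\tilde d=0$. Then (7) gives $\tilde q=1$, so $\tilde a=0$ and therefore $\tilde P=0$. But a closed motion has a tangency in every regular direction, by Rolle's theorem. Thus $\tilde d\ne0$.

The function $H$ is supported on finitely many cosets of $\mathbb Zd$, and it is nonzero on a whole coset of $\mathbb Z\tilde d$. So $\ell\tilde d=md$ for coprime integers $\ell\ge1$ and $m\ne0$, which do not depend on $\theta$. By (7), $\tilde q^{\,\ell}=q^m$ for infinitely many directions, and hence identically. As functions of the slope of $\theta$, $q$ has degree one and $\tilde q$ has degree at most one. It follows that $\ell=|m|=1$.

After reversing and translating $\tilde\gamma$ if necessary, the endpoints coincide and $\tilde q=q$. Thus $\tilde v=v/c$ and $\tilde w=w/c$ for a constant $c$. Consequently $\tilde a=ca$, and $\tilde P=cP$ on $\Theta$. In particular, $c>0$.

*Step 2: the competitor makes no detour.* Fix $\theta_0\in\Theta$. Let $S=-S$ be a finite union of disjoint closed arcs of directions, with ends in $\Theta$, that avoids a fixed neighborhood of $\pm\theta_0$. The set $T=\{t:\nu(t)\in S\}$ is a finite union of intervals, and $|\theta_0\cdot\gamma'|$ is bounded below on it. Put
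$$G=\frac{e^{K\theta_0\cdot\gamma}}{\theta_0\cdot\gamma'},\qquad\text{so that}\qquad G'=e^{K\theta_0\cdot\gamma}\Big(K-\frac{\theta_0\cdot\gamma''}{(\theta_0\cdot\gamma')^2}\Big).$$
Choose $K$ large. Then $G'$ on $T$ and $\tilde G'$ on $\tilde T$ lie between positive constants independent of $S$.

The integral $\int_TG'$ is a sum of boundary terms. At a crossing of an end $\pm\theta$ of $S$, the term is $\pm\operatorname{sgn}(\kappa)G$, where the sign depends only on the end. Since $\operatorname{sgn}(\kappa)\tau=-\operatorname{sgn}(r)\theta^\perp$, this term equals
$$\mp\frac{\operatorname{sgn}(r)\,e^{K\theta_0\cdot p}}{|\gamma'|\;\theta_0\cdot\theta^\perp}.$$
The crossings of that end therefore contribute a fixed linear functional of $P(\theta)$, which is multiplied by $c$ when we pass to $\tilde\gamma$. By Step 1, so are any terms at $t=0$ and $t=1$. Hence
$$\int_{\tilde T}\tilde G'=c\int_TG',\qquad\text{and so}\qquad|\tilde T|\le C|T|.\tag{8}$$

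Because $\kappa\ne0$ almost everywhere, $\nu(t)\in\Theta$ for almost every $t$. Let $S$ decrease to the complement of $\Theta$. Then $|T|\to0$, and (8) shows that $\tilde\nu(t)\in\Theta$ for almost every $t$. The change of variables from $t$ to $\varphi$ now gives, for both motions,
$$k=\frac12\int_\Theta\ \sum_{\text{tangencies}}\frac{|r|}{|\gamma'(t)|}\,\delta_p\;d\varphi.\tag{9}$$
Thus $\tilde k=ck$, and comparing masses gives $c=1$. ∎

**Proposition 2.** *Let $\tilde d=0$. Let $a'$ be the measure $a$ of some motion, and let $Q'$ and $b'$ be the measures $Q$ and $b$ of any two scenes. If $a'Q'=b'\tilde P$ on a dense set of directions, then $b'\equiv0$.*

*Proof.* Suppose not. Since $\tilde P$ never vanishes, $a'\not\equiv0$. Outside finitely many directions, the top weights of $a'$ and $b'$ are fixed rational functions $A$ and $B$, homogeneous of degrees $-1$ and $-2$.

The top atoms of $Q'$ and $\tilde P$ have the same radius. After division by $\sqrt{2\pi|r|}$, the weights of $Q'$ are bounded, and those of $\tilde P$ are bounded away from zero. So $B/A$ is bounded on a dense subset of the circle. But $B/A$ is nonzero of degree $-1$, and its denominator is a product of real linear forms. It must have a pole on the circle, a contradiction. ∎

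Now define
$$E_1=ab-\tilde a\tilde b,\qquad E_2=aQ+bP-\tilde a\tilde Q-\tilde b\tilde P,\qquad E_3=PQ-\tilde P\tilde Q.$$
Theorem 1 says that these vanish on $W\times\mathbb R$. Direct expansion gives
$$\Delta\,(b\tilde P-\tilde aQ)=E_1\tilde P^2-E_2\tilde a\tilde P+E_3\tilde a^2,\tag{10}$$
$$\Delta\,(\tilde bP-a\tilde Q)=E_1P^2-E_2aP+E_3a^2.\tag{11}$$
We disregard the finitely many directions at which the weight of some corner of $x$ vanishes.

*Proof of Theorem 2:* Here $E_1=E_2=E_3=0$. Wherever $\Delta\ne0$, we therefore have
$$b\tilde P=\tilde aQ,\qquad\tilde bP=a\tilde Q.\tag{12}$$
By Proposition 1, it suffices to rule out an interval $I\subset\Theta$ on which $\Delta\ne0$.

*Case (a).* Since $b=0$, (12) gives $\tilde a=0$ on a dense subset of $I$. So $\tilde d=0$ and $\tilde a\equiv0$. Then $E_2=0$ reads $aQ=\tilde b\tilde P$ in every regular direction, and $\tilde b\not\equiv0$. This contradicts Proposition 2.

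*Case (b).* Choose $\theta\in I$ at which some slice of $Q$ is a single atom. If $\tilde a=0$, then (12) gives $\tilde P=0$, and so $\Delta=0$. Otherwise, the corresponding slice of $\tilde aQ$ is nonzero and lies on a line. By (12) it is a multiple of $b$. This is impossible, because $b$ has positive width in every planar direction.

*Cases (c) and (d).* If two tangencies of $\gamma$ have equal radii on an interval of directions, then (1) shows that $\gamma$ repeats. So the radii are distinct on an open dense set of directions, and we work on that set.

Suppose $\tilde d=0$. Then some slice of $a\tilde P$ has at least two atoms, while each slice of $\tilde aP$ has at most one. Thus $\Delta\ne0$ on a dense set, and (12) contradicts Proposition 2. Hence $\tilde d\ne0$.

For $\theta\in I$, some slice of $P$ is a single atom, which is invertible. The second equation of (12) gives $\tilde b=az$ for an atomic measure $z$ on $r=0$. Cancelling $a$ in $E_1=0$ and in (12), we obtain
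$$b=\tilde az,\qquad\tilde Q=zP.\tag{13}$$
On any line parallel to $\tilde d$, the measure $\tilde az$ has either no atom or at least two. So the corners are paired, which settles (c).

In case (d), let $p$ be the top corner of $x$. Comparing top weights in (13) shows that, at some tangency $t$,
$$J\,|\gamma'(t)|=b_p(\nu(t))\;\nu(t)\cdot\tilde u.\tag{14}$$
Here $\tilde u\in\{\tilde v,\tilde w\}$, and $J\ne0$ is one of finitely many signed sums of the constants of $\tilde x$. Each choice of tangency, $J$ and $\tilde u$ defines a closed subset of $I$, and these finitely many sets cover $I$. One of them contains an interval. So the speed is locked, with $R(\xi)=b_p(\xi^\perp)(\xi^\perp\cdot\tilde u)/J$. This settles (d).

Finally, suppose $\tilde k=\delta_p*k$ and $y=\tilde y$. Then $k*(x-\delta_p*\tilde x)=0$. Since $\hat k$ is a nonzero entire function, $x=\delta_p*\tilde x$. ∎

*Proof of Theorem 3:* Take a regular direction from the given dense set. Let $(p_0,r_0)$ be the distinguished atom of $Q$, and let $p_1,p_2,p_3$ be the distinguished corners. By Proposition 1, it suffices to prove $\Delta=0$. Suppose $\Delta\ne0$.

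We work in the finite-dimensional rational spans of all the radii and positions that occur. Farkas' lemma over $\mathbb Q$ gives a $\mathbb Q$-linear functional $\ell_0$ such that $\ell_0(r)$ is maximized, among the atoms of $Q$, only at $(p_0,r_0)$. It also gives functionals $\ell_j$ that are maximized among the corners only at $p_j$. For $j=1,2,3$, order locations lexicographically by $(\ell_0(r),\ell_j(p),r,p)$. In the $j$th order, the top atom of $Q$ is $(p_0,r_0)$, and that of $b$ is $(p_j,0)$.

We claim that $Z=b\tilde P-\tilde aQ$ is nonzero, and that in one of these orders its top atom lies within $D$ of a central point. The measures $\tilde a$ and $\tilde P$ do not both vanish, and the claim is clear if one of them does. Otherwise, it can fail only if $b\tilde P$ and $\tilde aQ$ have the same top location in each of the three orders.

Since $\tilde a$ has at most two atoms, two of the orders, say the first two, then give the same location. Thus $(p_1,0)+z_1=(p_2,0)+z_2$, where $z_j$ is the top location of $\tilde P$ in the $j$th order. In the first order, however, $(p_1,0)>(p_2,0)$ and $z_1\ge z_2$. This contradiction proves the claim.

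Positions in $\Delta$ have norm at most $2D$. So $\Delta Z$ has an atom within $3D$ of a central point. The closed disc of radius $2D$ about this atom lies in $W$. By Theorem 1, the right side of (10) has no atom there, a contradiction. ∎

## VII. Stability Analysis

*Proof of Theorem 4:* Enlarge $N$ so that the true pair belongs to $\mathcal C_N$. If the theorem fails, there is a sequence of competitors whose kernel errors $e_n$ and data errors $\epsilon_n$ satisfy $e_n>n\epsilon_n^{1/n}$. Put $\eta=\eta_n=(e_n/n)^{2N}$. The $e_n$ are bounded, so $0<\eta\to0$, and $\epsilon_n\le\eta^{n/(2N)}$. We will obtain the contradiction
$$e_n=O(\eta^{1/(2N)})=O(e_n/n).\tag{15}$$

Fix a nonprincipal ultrafilter on the indices, and read all estimates along it. A sequence is *moderate* if it is $O(\eta^{-m})$ for some $m$. It is *negligible* if it is $O(\eta^m)$ for every $m$, as $\epsilon_n$ is. A sequence that is not negligible has a moderate reciprocal. So the moderate sequences modulo the negligible ones form an ordered field $\mathbb F\supset\mathbb R$, Robinson's field of asymptotic numbers [17]. We repeat the algebra of Section VI over $\mathbb F$.

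*Step 1: good directions.* For each $n$ we discard four sets of directions, together with their antipodes. Each has measure $O(\eta)$.

(i) Discard $\theta$ if, on some curve, $|\theta\cdot\tau|<\eta^2$ at an endpoint or at a point with $|\kappa|<\eta$. To bound this set, cut the curves into $O(1/\eta)$ pieces of length $\eta$. On a piece that contains a point with $|\kappa|<\eta$, the tangent turns by only $O(\eta^2)$.

For the remaining directions, each phase in (3) satisfies $|\psi'|+|\psi''|\gtrsim\eta^2$, with $|\psi'|\gtrsim\eta^2$ at the ends. The proof of (3) uses cutoffs, a Morse change of variable and integration by parts, and each loses only a fixed power of $\eta$. So (4) holds with $\phi=1$, moderate coefficients, and remainder $O(\eta^{-m_0}\lambda^{-5/2})$ for a fixed $m_0$.

(ii) Cover the remaining directions by $O(\eta^{-2})$ intervals of length $\eta^2/2$. On each, the heights in (6) have three derivatives bounded by a fixed power of $1/\eta$. Let $g$ be a difference of two heights, taken from either pair, or the derivative of such a difference. For $0<u\le1$ and a fixed $m_1$,
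$$\big|\{|g|\le u,\ |g'|>u^{1/4}\}\big|\le\eta^{-m_1}u^{1/2}.$$
Indeed, cut the interval into pieces on which $g'$ varies by at most $u^{1/4}/2$. The set occupies at most $4u^{3/4}$ of each piece. Discard these sets for all dyadic $u\le\eta^{2m_1+6}$. On what remains, $g'$ is negligible whenever $g$ is. By (6), heights that agree in $\mathbb F$ then come from locations that agree in $\mathbb F^3$.

(iii) Outside finitely many directions, the tangencies of the true pair are analytic in $\varphi$, with convergent Puiseux expansions at the exceptional directions. Consider the corner weights, the differences of positions and of radii, and the signed sums of values of the $f_j$ at tangencies. On each interval, each of these functions either vanishes identically or is bounded below by a constant times a power of the distance to a finite set. Discard the $\eta$-neighborhood of these finite sets. The true pair then has the same coincidences and vanishing weights over $\mathbb F$ as at a generic real direction of that interval.

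(iv) In case (d), clear the denominator of $b_p$ in (14). The difference of the two sides becomes a combination $g$ of three fixed analytic functions of $t$, with coefficient vector $(J,\tilde u)$ of norm at least $1/N$. These functions are linearly independent, since $\gamma$ is curved and its speed is not locked. By compactness, $\max_{j\le l}|g^{(j)}|$ is bounded below for some fixed $l\ge1$.

The sublevel estimate [18] states that $|\{|g|\le u\}|\le C_ju^{1/j}$ on an interval where $|g^{(j)}|\ge1$ with $j\ge1$. It follows that $|\{|g|\le\eta^l\}|=O(\eta)$. Discard the normals at these times, for both choices of $\tilde u$ and for every sum $J$ of at most $N$ signed constants of $\tilde x$. Then (14) cannot hold in $\mathbb F$.

A *good direction* is a sequence of directions that were not discarded. At a good direction, each of our measures has boundedly many atoms, with moderate locations and weights. It therefore defines a finite atomic measure on $\mathbb F^3$.

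*Step 2: lifting over $\mathbb F$.* Fix a good direction, and subtract the two expansions (4) for $\lambda\in[\Lambda,2\Lambda]$, where $\Lambda=\eta^{-m}$. The left side is at most $2\Lambda\epsilon_n$, which is negligible. Group the heights by their class in $\mathbb F$. Replacing each height by a representative of its class causes a negligible error.

For large $m$, distinct representatives are more than $\Lambda^{-1/2}$ apart. Consider the functions $(\lambda/\Lambda)^{-j/2}e^{-i\lambda h}$ for $j=2,3,4$, with inner products averaged over $[\Lambda,2\Lambda]$. Their Gram matrix is bounded below, because the blocks with equal $h$ are a fixed positive definite matrix and the other entries tend to zero. So the total weight of $M_l-\tilde M_l$ on each class is $O(\eta^{-m_0}\Lambda^{-1/2})$. Since $m$ is arbitrary, this weight is negligible.

By (ii), $M_l=\tilde M_l$ over $\mathbb F$. The radii of tangencies are bounded away from zero, so they keep their signs in $\mathbb F$. Thus (5) gives $E_1=E_2=E_3=0$.

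*Step 3: the cross relation.* We have $\tilde d\ne0$ in $\mathbb F$, by the definition of $\mathcal C_N$. Given this, the deductions from (12) at a single direction hold over any ordered field. If $P\ne0$ and $\Delta\ne0$, they give $Q=0$ in case (a), collinear corners in case (b), paired corners in case (c), and (14) in case (d). The hypotheses, together with (iii) and (iv), exclude each of these. So $\Delta=0$ at every good direction with $P\ne0$.

Step 1 of Proposition 1 also holds over any ordered field, and every fixed interval contains infinitely many good directions that are distinct in $\mathbb F$. After reversal and translation, the endpoints therefore agree in $\mathbb F$, and $\tilde v=v/c$ and $\tilde w=w/c$. Also $\tilde P=cP$ at every good direction with $P\ne0$. The sequence $c$ is bounded above and away from zero.

*Step 4: the kernels.* Put $\varepsilon=\eta^{1/(2N)}$. Either motion spends time $O(\varepsilon)$ with its normal in any given set of measure $O(\eta)$. Indeed, the times with $|\kappa|\le\eta^{1/2}$ have measure at most $N\varepsilon$. The others contribute $O(\eta^{1/2})$, by the change of variables used in (9).

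The normals of $\gamma$ fill either the circle or two opposite arcs. In the second case, apply Step 2 of Proposition 1 to the two complementary arcs, lengthened by $O(\eta)$ so that their ends are good. Then (8) holds with a uniform constant and a negligible error, so $|\tilde T|=O(\varepsilon)$. Thus both motions spend all but $O(\varepsilon)$ of the exposure at undiscarded directions with $P\ne0$.

At those directions, test the integrand of (9) against any function that is bounded by 1 and 1-Lipschitz. The value for $\tilde\gamma$ differs negligibly from $c$ times the value for $\gamma$. This is uniform, since Step 3 applies to a nearly worst sequence of directions and test functions. Integrating shows that $\tilde k-ck$ is $O(\varepsilon)$ against all such functions. The constant function gives $c=1+O(\varepsilon)$. Since the supports are uniformly bounded, $W_1(\tilde k,k)=O(\varepsilon)$, which is (15). ∎
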